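# The critical horizon for verifying timed hyperproperties with real constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifying a timed automaton against the branching hyperlogic HCMTL\* is decidable up to any time horizon $N$, provided the timing constants are rational. We determine how far this extends to real constants. Every finite set $C$ of positive reals has a *critical horizon* $\Omega(C)\in(0,\infty]$, given by a subtractive Euclidean algorithm. For fixed $C$ and $N$, verification with constants from $C$ is decidable if and only if $N<\Omega(C)$, in both the interval-based and the point-based semantics. For the constants $1,\sqrt2,\sqrt3$, for example, decidability ends at horizon $5\sqrt2-5$. Undecidability needs no singular intervals: one quantifier alternation suffices, and so does purely existential branching. For algebraic constants and horizons we also classify the alternation-free linear sentences. They are decidable at every horizon in the point-based semantics. In the interval-based semantics they are decidable at every horizon if singular intervals are excluded, and otherwise have the same threshold $\Omega(C)$.

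## I. Introduction

Security requirements such as opacity and the absence of timing leaks compare several executions of a system, and are therefore hyperproperties [7]. For dense-time systems they can be written in the linear logic HyperMITL of Ho, Zhou and Jones [11], or in the branching logic HCMTL\* of Deka, Zhang, Chadha and Viswanathan [8]. Verifying timed automata against either logic is undecidable. It becomes decidable once executions are confined to a bounded interval $[0,N)$, in line with the theory of time-bounded verification [16].

These decision procedures need a common unit of time. The constants in [8] are natural numbers, and rational constants are handled by clearing denominators. That step is unavailable when two delays have an irrational ratio, or when delays are known only up to a tolerance. Irrational constants cause undecidability over unbounded time [15], but so does quantifier alternation, which a time bound overcomes. We ask whether a time bound also removes the need for a common unit.

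**Our contributions.** The answer depends on the numerical value of the bound. Given a finite set $C$ of positive reals, subtract its least element from each of the others, and repeat. Let $\Omega(C)$ be the sum of the successive least elements. We prove that verification with constants from $C$ and horizon $N$ is decidable exactly when $N<\Omega(C)$. For instance,
$$\Omega(\{1\})=\infty,\qquad \Omega(\{1,\sqrt2\})=1+\sqrt2,\qquad \Omega(\{1,\sqrt2,\sqrt3\})=5\sqrt2-5 .$$
The first case is the setting of [8]. In the last, verification is decidable at horizon $2.07$ and undecidable at horizon $2.08$.

**Below the critical horizon.** A piecewise linear change of time turns the horizon and all the constants into integers, so the algorithm of [8] applies. By our lower bound, every decidable pair $(C,N)$ is of this kind.

**From the critical horizon on.** We prove undecidability, including at $N=\Omega(C)$, for automata with no positive timing constants. The table gives the horizons at which each fragment is decidable. The entries "all $N$" assume that $C$ and $N$ are algebraic. The other entries hold for arbitrary reals.

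| Sentences | Point-based | Interval-based |
|---|---|---|
| Linear, alternation-free, no singular intervals | all $N$ | all $N$ |
| Linear, alternation-free | all $N$ | $N<\Omega(C)$ |
| Linear $\exists\forall$, no singular intervals | $N<\Omega(C)$ | $N<\Omega(C)$ |
| Branching, only $\exists$, no singular intervals | $N<\Omega(C)$ | $N<\Omega(C)$ |
| All of HCMTL\* | $N<\Omega(C)$ | $N<\Omega(C)$ |

The same threshold governs time-bounded universality of timed automata. The lower bound also applies when the constants are unknown rationals within any prescribed tolerance of $C$.

**Organization.** Section II recalls the logic. Section III computes the critical horizon and gives examples. Section IV proves the threshold theorem, and Section V treats alternation-free linear sentences. Section VI discusses related work and Section VII concludes.

## II. The logic HCMTL\* with real constants

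We use the definitions of [8] and change only the constants.

**Constants.** Let $C\subset\mathbb R_{>0}$ be finite and nonempty. A *constant over $C$* is a sum $s=\sum_{c\in C}n_c\,c$ with $n_c\in\mathbb N$, presented by its coefficients. Two positive reals are *incommensurable* if their ratio is irrational.

### A. Syntax

Formulas are given by
$$\varphi::=p_\pi\mid\neg p_\pi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid F_I\varphi\mid G_I\varphi\mid\varphi\,U_I\,\varphi\mid\exists\pi\,\varphi\mid\forall\pi\,\varphi .$$
Here $p$ is a proposition, $\pi$ is a path variable, and $I$ is an interval whose endpoints are constants over $C$ or $\infty$. We omit $I$ when it is $(0,\infty)$. An interval is *singular* if it has exactly one point. In a sentence, every modality lies under a quantifier. A sentence is *linear* if all its quantifiers are in front.

### B. Timed automata

A timed automaton has finitely many states, edges and clocks, with designated initial and final states. Each edge has a guard and a set of clocks to reset. Constraints are positive Boolean combinations of comparisons $x\sim s$, where $x$ is a clock, $s$ is a constant over $C$, and ${\sim}\in\{<,\le,=,\ge,>\}$. A clock measures the time since its last reset, or since time $0$.

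In the *interval-based* model, states carry sets of propositions and invariants. An execution follows a finite path from an initial state, and occupies its states during consecutive nonempty intervals starting at $0$. Invariants hold throughout these intervals, and guards hold when edges are taken. The execution is *observed* at every time in these intervals.

In the *point-based* model, edges carry sets of propositions and there are no invariants. An execution takes finitely many edges at strictly increasing times, respecting the guards. It is *observed* only at these times.

Given a horizon $N\in\mathbb R_{>0}$, we consider only executions that end in a final state and are observed only within $[0,N)$.

### C. Semantics

A formula is evaluated at a time $t\in[0,N)$, with executions assigned to the variables in scope. In the interval-based semantics, every time in $[0,N)$ is *visible*. In the point-based semantics, a time is visible if some assigned execution is observed then.

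- $p_\pi$ holds if $\pi$ is observed at $t$ and its label contains $p$. The literal $\neg p_\pi$ holds if $\pi$ is observed at $t$ and its label omits $p$. Both can fail.
- $F_I\varphi$ holds if $\varphi$ holds at some visible $t'>t$ with $t'-t\in I$. The formula $G_I\varphi$ requires this at every such $t'$.
- $\alpha\,U_I\,\beta$ holds if $\beta$ holds at some such $t'$ and $\alpha$ holds at all visible times in $(t,t')$.
- An outermost quantifier ranges over all executions. An inner quantifier ranges over those that agree, up to and including $t$, with the execution bound by the nearest enclosing quantifier. That execution must last at least until $t$.

We write $\mathcal A\models^N\varphi$ if the sentence $\varphi$ holds at time $0$.

**Verification problem.** For fixed $C$, $N$ and a choice of semantics, $\mathrm{Ver}(C,N)$ asks whether $\mathcal A\models^N\varphi$, given $\mathcal A$ and $\varphi$ over $C$.

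**Theorem 1** ([8]). *In both semantics, it is decidable whether $\mathcal A\models^M\varphi$ when the horizon $M$ and all constants are natural numbers.*

## III. The critical horizon

A *chain* is a finite sequence of pairwise distinct reals in which the distance between consecutive terms belongs to $C$. A chain may move both forwards and backwards. Its *width* is its maximum minus its minimum.

Up to translation there are finitely many chains with $n$ points. Let $w_n$ be their least width, and define
$$\Omega(C)=\sup_n w_n .$$
For an interval $J$, let $\Gamma_C(J)$ be the graph on $J$ that joins two points when their distance is in $C$.

**Lemma 2.** *We have $w_n<w_{2n}$ for all $n\ge1$. If $N\ge\Omega(C)$, then $(0,N)$ contains arbitrarily long chains. If $N<\Omega(C)$, then the components of $\Gamma_C([0,N])$ have bounded size.*

*Proof.* Remove the maximum from a narrowest chain with $2n$ points. One of the at most two remaining pieces has at least $n$ points and strictly smaller width. So $w_n<w_{2n}\le\Omega(C)$. If $N\ge\Omega(C)$, a narrowest chain with $n$ points can therefore be translated into $(0,N)$.

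If $N<\Omega(C)$, then $w_n>N$ for some $n$. Simple paths in $\Gamma_C([0,N])$ then have fewer than $n$ vertices, and degrees are at most $2|C|$. ∎

In particular, the components of $\Gamma_C([0,N))$ have bounded size exactly when $N<\Omega(C)$.

To compute $\Omega(C)$, put $C_0=C$ and
$$a_i=\min C_i,\qquad C_{i+1}=\{a_i\}\cup\{c-a_i: c\in C_i,\ c>a_i\}.$$
This is the *fully subtractive algorithm*. It is known to compute closely related thresholds in percolation [13], [14] and in discrete geometry [5]. We include a proof of the version we need.

**Theorem 3.** $\Omega(C)=\sum_{i\ge0}a_i$. *This number is finite exactly when $C$ contains two incommensurable elements. In that case the two least elements of $C_i$ tend to $0$.*

*Proof.* We first show that
$$\Omega(C)=a+\Omega(C_1),\qquad\text{where } a=a_0. \tag{1}$$
Both sides exceed $a$, by Lemma 2 and because $w_2=a$. So let $N>a$, and put $\Gamma=\Gamma_C([0,N))$ and $\Gamma'=\Gamma_{C_1}([0,N-a))$. It suffices to show that the components of $\Gamma$ have bounded size if and only if those of $\Gamma'$ do.

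An edge $\{t,t+a\}$ of $\Gamma'$ is an edge of $\Gamma$. The ends of an edge $\{t,t+c-a\}$ of $\Gamma'$ are both adjacent to $t+c$ in $\Gamma$. Hence each component of $\Gamma'$ lies in a component of $\Gamma$.

Conversely, let $p(t)=t-a$ for $t\ge a$, and $p(t)=t$ otherwise. If $\{t,t+c\}$ is an edge of $\Gamma$, then $t<N-a$. Both $p(t)$ and $p(t+c)$ are vertices of $\Gamma'$ that are equal or adjacent to $t$. So $p$ maps each component of $\Gamma$ that has an edge into one component of $\Gamma'$. Since $p$ is at most two-to-one, (1) follows.

Iterating (1) gives
$$\Omega(C)=a_0+\dots+a_{n-1}+\Omega(C_n).$$
If all ratios in $C$ are rational, the $a_i$ are positive integer multiples of a fixed number. Both $\sum a_i$ and $\Omega(C)$ are then infinite.

Otherwise, let $b,b'\in C$ be incommensurable. Rotation by $b$ modulo $b+b'$ moves each point of $[0,b+b')$ by $+b$ or $-b'$, and has no periodic orbit. Its orbits provide chains of every length, so
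$$\Omega(C)\le b+b'. \tag{2}$$
Thus $\sum a_i$ converges, and the tails $r_n=\sum_{i\ge n}a_i$ tend to $0$.

Fix $n$. By induction on $m\ge n$, each element of $C_m$ has the form $b-\sum_{i\in S}a_i$, with $b\in C_n$ and $S\subseteq\{n,\dots,m-1\}$. When the element is $a_m$, this gives $b\le r_n$. A second induction shows that every $a_m$ with $m\ge n$ lies in the group generated by $C_n\cap(0,r_n]$. The $a_m$ are positive and tend to $0$, so this group is not cyclic. Hence $C_n$ has two incommensurable elements that are at most $r_n$. By (2), $\Omega(C_n)\le2r_n\to0$. ∎

We illustrate the formula with four examples.

**Two constants.** Let $a$ and $b$ be incommensurable. Each $C_i$ has two elements, whose sum drops by $a_i$ at step $i$ and tends to $0$. So $\Omega(\{a,b\})=a+b$, the length that appears in the periodicity theorem of Fine and Wilf [9]. Adding constants of size at least $a+b$ does not change this value, since they add no edges at smaller horizons.

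**Three nearly equal delays.** Let $\varepsilon,\varepsilon'>0$ be incommensurable, with $\varepsilon+\varepsilon'<1$. By (1) and the previous example,
$$\Omega(\{1,1+\varepsilon,1+\varepsilon'\})=1+\varepsilon+\varepsilon' .$$
This horizon is too short for any two of the delays to elapse in succession.

**Square roots.** For $C=\{1,\sqrt2,\sqrt3\}$, the numbers $a_0,\dots,a_5$ are
$$1,\quad\sqrt2-1,\quad\sqrt3-\sqrt2,\quad2\sqrt2-\sqrt3-1\ \text{(twice)},\quad4-4\sqrt2+\sqrt3 .$$
They sum to $2$. The two least elements of $C_6$ are $6\sqrt2-2\sqrt3-5$ and $2\sqrt3-\sqrt2-2$. They are incommensurable, and their sum $5\sqrt2-7$ is less than the third element $a_5$. Hence $\Omega(C)=5\sqrt2-5$.

**The Rauzy gasket.** Let $a<b<c$ be linearly independent over $\mathbb Q$. The sum of $C_i$ drops by $2a_i$ at step $i$, so $\Omega(C)\le(a+b+c)/2$. If the largest element of some $C_i$ exceeds the sum of the other two, the first example makes this inequality strict. Otherwise all three elements tend to $0$, and equality holds.

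In the coordinates $(b+c-a,\ a+c-b,\ a+b-c)$, a step subtracts the two smaller coordinates from the largest. So equality holds exactly when this can be repeated forever with positive coordinates. This is the condition for the point to lie, up to scaling, in the fractal known as the Rauzy gasket [4], [5].

## IV. Verifying HCMTL\*

An *integer time change* for $(C,N)$ consists of natural numbers $M$ and $\hat c$, for $c\in C$, and an increasing bijection $h:[0,N]\to[0,M]$ such that
$$h(\min(t+c,N))=\min(h(t)+\hat c,M)\qquad\text{for all }t\in[0,N],\ c\in C. \tag{3}$$

**Theorem 4.** *Fix a finite nonempty $C\subset\mathbb R_{>0}$, a real $N>0$, and either semantics. The following are equivalent.*

1. *$\mathrm{Ver}(C,N)$ is decidable.*
2. *$N<\Omega(C)$.*
3. *There is an integer time change for $(C,N)$.*

**Theorem 5.** *Let $N\ge\Omega(C)$. Then $\mathrm{Ver}(C,N)$ is undecidable, even for automata without positive constants, in each of the following cases.*

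- *(a) The semantics is interval-based, and the sentence is $\exists\pi\,\psi$ with $\psi$ quantifier-free.*
- *(b) In either semantics, the sentence is $\exists\pi\forall\pi'\,\psi$, with $\psi$ quantifier-free and without singular intervals.*
- *(c) In either semantics, the sentence has only existential quantifiers, nested to depth two, and no singular intervals.*

The proof has three steps.

1. We construct an integer time change when $N<\Omega(C)$, and show that any integer time change yields decidability.
2. We show that a problem about translates of finite sets of times is undecidable when $N\ge\Omega(C)$.
3. We express that problem in each of the three fragments. This proves Theorem 5 and completes Theorem 4.

### A. Decidability

Consider $C=\{1,\sqrt2\}$ and $N=2$. The component of $0$ in $\Gamma_C([0,2])$ has eleven points, including $2$. If they are numbered $0,\dots,10$ in increasing order, then $1$ receives the number $5$ and $\sqrt2$ receives the number $7$. The problem becomes one with constants $5$ and $7$ and horizon $10$. The general construction is the same.

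**Lemma 6.** *If $N<\Omega(C)$, there is an integer time change for $(C,N)$.*

*Proof.* Let $D$ be the union of the components of $0$ and $N$ in $\Gamma_C([0,N])$. It is finite by Lemma 2. Write its elements as $0=d_0<\dots<d_M=N$. Set $h(d_i)=i$ and interpolate linearly.

For $c>N$, take $\hat c=M$. Both sides of (3) then equal $M$.

For $c\le N$, both $c$ and $N-c$ belong to $D$, and we take $\hat c=h(c)$. Translation by $c$ is an increasing bijection from $D\cap[0,N-c]$ onto $D\cap[c,N]$, so it sends $d_i$ to $d_{i+\hat c}$. By linearity, $h(t+c)=h(t)+\hat c$ for all $t\le N-c$. In particular $h(N-c)+\hat c=M$, so both sides of (3) equal $M$ for $t>N-c$. ∎

**Lemma 7.** *If $(C,N)$ has an integer time change, then $\mathrm{Ver}(C,N)$ is decidable in both semantics.*

*Proof.* For $s=\sum n_cc$, put $\hat s=\min(\sum n_c\hat c,M)$. Iterating (3) shows that it also holds with $s,\hat s$ in place of $c,\hat c$. Taking $t=0$ shows that $\hat s$ is monotone in $s$. For $0\le t\le t'<N$ and every comparison $\sim$,
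$$t'\sim t+s\iff t'\sim\min(t+s,N)\iff h(t')\sim\min(h(t)+\hat s,M)\iff h(t')\sim h(t)+\hat s. \tag{4}$$

Replace every constant $s$ in $\mathcal A$ and $\varphi$ by $\hat s$, obtaining $\hat{\mathcal A}$ and $\hat\varphi$. Every clock value that is tested is a difference of two times in $[0,N)$. By (4), applying $h$ to all times is therefore a bijection from the executions of $\mathcal A$ with horizon $N$ to those of $\hat{\mathcal A}$ with horizon $M$.

This bijection preserves labels, visible times and agreement of prefixes. By (4) it also preserves the interval conditions of the modalities. Induction on formulas gives $\mathcal A\models^N\varphi$ if and only if $\hat{\mathcal A}\models^M\hat\varphi$. The translation uses only the fixed integers $M$ and $\hat c$, so it is computable, and Theorem 1 applies. ∎

For algebraic $C$ and $N$, the set $D$ can be found by graph search. One algorithm therefore handles all algebraic instances with $N<\Omega(C)$.

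### B. Shift systems

In this subsection, a timed word is a finite word with strictly increasing timestamps in $(0,N)$. For a timed word $w$ and a set $A$ of letters, $w[A]$ is the set of times at which $w$ has a letter in $A$.

A *shift system* consists of a finite alphabet $\Sigma$, a regular language $L\subseteq\Sigma^*$, and finitely many *equations* $(A,c,B)$ with $A,B\subseteq\Sigma$ and $c\in C$. A *solution* is a timed word $w$ whose sequence of letters is in $L$ and which satisfies
$$w[A]+c=w[B]$$
for every equation.

We reduce from the following tiling problem. An instance is a finite set $T$, relations $H,V\subseteq T^2$, and four subsets of $T$, called the left, right, bottom and top tiles. A *tiling* is a nonempty finite rectangular array over $T$. Its horizontal neighbours must be related by $H$, its vertical neighbours by $V$, and each border must use tiles of the corresponding kind. Existence of a tiling is undecidable: this is the emptiness problem for domino systems [10].

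The idea is to write each row in a very short burst, and to place the bursts along a chain. The next row may come earlier in time than the current one. This is what allows arbitrarily many rows to fit below the horizon.

**Lemma 8.** *From a tiling instance one can compute a shift system, using only the names of the elements of $C$, with the following properties for all positive values of the constants and of $N$.*

1. *If the system has a solution, a tiling exists.*
2. *If there is a tiling with $n$ rows and $(0,N)$ contains a chain with $n$ points, the system has a solution.*

*Proof.* Let $\Delta=\{+c,-c:c\in C\}$. A letter is a tuple
$$(\tau,\tau',d,e,f)\in T\times T\times(\Delta\cup\{\bot\})^2\times\{0,1\}.$$
It records a tile $\tau$, the tile $\tau'$ above it, the step $d$ by which its row was reached, the step $e$ to the next row, and a flag $f$ that marks the start of the row.

A *block* is a nonempty word satisfying these conditions:

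- All letters have the same $d$ and the same $e$, and exactly the first has $f=1$.
- The tiles $\tau$ begin with a left tile, respect $H$, and end with a right tile.
- If $d=\bot$, every $\tau$ is a bottom tile.
- If $e=\bot$, every $\tau$ is a top tile. Otherwise $(\tau,\tau')\in V$ in every letter.

Let $L$ consist of the concatenations of blocks in which some block has $d=\bot$. This language is regular. For all $s\in\Delta$, $\theta\in T$ and $g\in\{0,1\}$, impose
$$w[e=s,\ \tau'=\theta,\ f=g]+s=w[d=s,\ \tau=\theta,\ f=g]. \tag{5}$$
When $s$ is negative, move it to the other side to obtain an equation of the required form.

*Property 1.* Let $w$ be a solution. By (5), translation by $s$ is an increasing bijection from $w[e=s]$ onto $w[d=s]$ that preserves flags. Both sets are unions of whole blocks, and the flags mark where blocks begin. So each block with $e=s$ is translated onto a block of the same length with $d=s$, which we call its *successor*. The tiles $\tau$ of the successor are the tiles $\tau'$ of the block.

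A block has at most one predecessor, which is found by subtracting its $d$. A block with $d=\bot$ has none. Starting from such a block and taking successors, we therefore never repeat a block. Since $w$ is finite, we reach a block with $e=\bot$. The blocks visited are the rows of a tiling.

*Property 2.* Let $x_1,\dots,x_n$ be the chain, and let the tiling have $m$ columns. Choose $\varepsilon>0$ such that the intervals $[x_i,x_i+m\varepsilon]$ are disjoint and lie in $(0,N)$. Put the letter for row $i$ and column $j$ at time $x_i+j\varepsilon$. Give it $d=x_i-x_{i-1}$ and $e=x_{i+1}-x_i$, using $\bot$ where these are undefined. In the top row, choose $\tau'$ arbitrarily. The rows are blocks and (5) holds. ∎

By Lemmas 2 and 8, solvability of shift systems is undecidable whenever $N\ge\Omega(C)$.

### C. Translating shift systems to HCMTL\*

We specify each system by a regular language. Propositions stand for letters or sets of letters.

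In the point-based model, we use a deterministic finite automaton for the language, with no clocks. In the interval-based model, we also insert a new state in the middle of each edge and label it with the propositions of the letter. A clock $x$ is reset on entering this state, and its invariant is $x=0$. The original states have empty labels and keep their initial or final status. An execution then displays a timed word, followed by an idle period that may fill the rest of $[0,N)$.

Fix a shift system. A *data execution* is one whose letters form a word in ${\triangleright}L{\triangleleft}$, where $\triangleright$ and $\triangleleft$ are new letters. In each language below, the formula $F{\triangleleft_\pi}$ at time $0$ says exactly that $\pi$ is a data execution. We write $w$ for the part of $\pi$ between the two markers. Its timestamps lie in $(0,N)$, and every solution arises in this way.

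The literal $A_\pi$ holds exactly at the times in $w[A]$, and $\neg A_\pi$ holds only outside $w[A]$. Outside $w[A]$, the literal $\neg A_\pi$ holds whenever $\pi$ is observed. When we turn a solution into an interval-based execution, we always let it last throughout $[0,N)$.

Below, $\bigwedge$ ranges over the equations $(A,c,B)$. We show that each sentence holds exactly when the shift system has a solution.

*Proof of Theorem 5(a).* Use the language ${\triangleright}L{\triangleleft}$ and the sentence
$$\exists\pi.\ F{\triangleleft_\pi}\wedge\bigwedge\Big(G(\neg A_\pi\vee F_{[c,c]}B_\pi)\ \wedge\ G_{(0,c]}\neg B_\pi\ \wedge\ G(A_\pi\vee G_{[c,c]}\neg B_\pi)\Big).$$
The first of the three conjuncts gives $w[A]+c\subseteq w[B]$. For $y\in w[B]$, the second gives $y>c$, and the third, at time $y-c$, gives $y-c\in w[A]$. Conversely, a solution satisfies all three. ∎

This proof inspects the time $y-c$ even if nothing happens then. In the next two proofs a second execution takes over this task, and also replaces the singular intervals.

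*Proof of Theorem 5(b).* As in [11], a universally quantified execution searches for errors. Use the language
$${\triangleright}L{\triangleleft}\ \cup\ \{{\triangleright}\,m_1m_2m_3m_4\},$$
where the $m_i$ are new letters. Call executions of the second kind *probes*, and let $u_i$ be the time of $m_i$. Agreement with $\pi$ at time $0$ does not restrict the choice of $0<u_1<\dots<u_4<N$.

In formulas, $m_i$ abbreviates $(m_i)_{\pi'}$, and $\mathit{busy}$ abbreviates ${\triangleright_{\pi'}}\vee m_1\vee\dots\vee m_4$. For an equation $(A,c,B)$, define
$$\begin{aligned}
\mathit{off}(i,k)&=F\big(m_i\wedge(F_{(0,c)}m_k\vee F_{(c,\infty)}m_k)\big),\\
\mathit{some}(X,i)&=F\big(m_i\wedge F(X_\pi\wedge Fm_{i+1})\big),\\
\mathit{none}(X,i)&=F\big(m_i\wedge(\neg X_\pi\,U\,m_{i+1})\big),\\
\mathit{ends}&=G_{(0,c]}(\mathit{busy}\vee\neg B_\pi)\wedge G(\mathit{busy}\vee\neg A_\pi\vee F_{[c,\infty)}B_\pi),\\
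\mathit{match}&=\mathit{off}(1,3)\vee\mathit{off}(2,4)\vee\big(\mathit{some}(A,1)\wedge\mathit{some}(B,3)\big)\vee\big(\mathit{none}(A,1)\wedge\mathit{none}(B,3)\big).
\end{aligned}$$
The sentence is
$$\exists\pi\forall\pi'.\ F{\triangleleft_\pi}\wedge\Big(F{\triangleleft_{\pi'}}\vee\bigwedge(\mathit{ends}\wedge\mathit{match})\Big).$$

For a probe, $\mathit{off}(i,k)$ says that $u_k-u_i\ne c$, and $\mathit{some}(X,i)$ says that $w[X]$ meets $(u_i,u_{i+1})$. The formula $\mathit{none}(X,i)$ implies that $w[X]$ misses this interval. The converse holds if $\pi$ is observed at all visible times of the interval.

Let $\pi$ display a solution and let $\pi'$ be a probe. At every visible time, either $\mathit{busy}$ holds or $\pi$ is observed. So $\mathit{ends}$ holds, and the converse just mentioned applies. If $u_3=u_1+c$ and $u_4=u_2+c$, then $w[A]$ meets $(u_1,u_2)$ exactly when $w[B]$ meets $(u_3,u_4)$. So $\mathit{match}$ holds too. Every $\pi'$ that is not a probe satisfies $F{\triangleleft_{\pi'}}$.

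Conversely, let $\pi$ witness the sentence. Applying $\mathit{ends}$ to a probe that avoids the timestamps of $w$ gives $w[B]\subseteq(c,N)$ and $w[A]\subseteq(0,N-c)$. For $t\in(0,N-c)$, take the probe with marks at
$$t-\varepsilon,\quad t+\varepsilon,\quad t+c-\varepsilon,\quad t+c+\varepsilon .$$
For small enough $\varepsilon$, the formula $\mathit{match}$ gives $t\in w[A]\iff t+c\in w[B]$. Hence $w$ is a solution. ∎

*Proof of Theorem 5(c).* Use the language
$${\triangleright}L{\triangleleft}\ \cup\ \{u\,m_1m_2m_3^{\,k}: k\ge0,\ u\text{ is empty or in }{\triangleright}\Sigma^*\}.$$
Thus a branch may leave a data execution at any time before $\triangleleft$ and start emitting marks. Again $m_i$ abbreviates $(m_i)_{\pi'}$. For an equation $(A,c,B)$, define
$$\begin{aligned}
\theta&=\Big(\neg A_\pi\ U\ \big(A_\pi\wedge m_1\wedge F_{(0,c]}m_2\wedge F_{[c,\infty)}(m_2\wedge B_\pi)\big)\Big)\wedge G_{(c,\infty)}(\neg B_\pi\vee m_2\vee m_3),\\
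\chi&=(G\neg A_\pi\wedge G_{(c,\infty)}\neg B_\pi)\vee\exists\pi'\,\theta .
\end{aligned}$$
The sentence, with bound variables renamed apart, is
$$\exists\pi.\ F{\triangleleft_\pi}\wedge\bigwedge\big(G_{(0,c]}\neg B_\pi\wedge\chi\wedge G(\neg A_\pi\vee\chi)\big).$$
Write $w[A]=\{x_1<\dots<x_n\}$ and $x_0=0$.

Let $\pi$ display a solution. Then $G_{(0,c]}\neg B_\pi$ holds at $0$, and the first disjunct of $\chi$ holds at $x_n$. At $x_i$ with $i<n$, take the branch that emits $m_1$ at $x_{i+1}$, emits $m_2$ at $x_{i+1}+c$, and emits $m_3$ at every later element of $w[B]$. This branch creates no new visible times, so $\pi$ is observed at all of them, and $\theta$ holds.

Conversely, let $\pi$ witness the sentence, so that $\chi$ holds at every $x_i$. We prove by induction that
$$w[B]\cap(0,x_i+c]=\{x_1+c,\dots,x_i+c\}.$$
For $i=0$ this follows from $G_{(0,c]}\neg B_\pi$.

For $i<n$, the first disjunct of $\chi$ fails at $x_i$, so some branch satisfies $\theta$. This branch has exactly one $m_1$ and one $m_2$. The until formula places $m_1$ at $x_{i+1}$ and $m_2$ at $x_{i+1}+c$, and shows that the latter time is in $w[B]$. Every element of $w[B]$ after $x_i+c$ carries $m_2$ or $m_3$, and is therefore at least $x_{i+1}+c$. This proves the inductive step.

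At $x_n$ no branch satisfies $\theta$. So the first disjunct of $\chi$ holds, and $w[B]$ has no element after $x_n+c$. Hence $w$ is a solution. ∎

Theorem 4 now follows from Lemma 6, Lemma 7 and Theorem 5.

**Remark 9.** In the point-based semantics, the proof of (c) also works over unbounded time with $C=\{1\}$, because $(0,\infty)$ contains arbitrarily long chains. So the unbounded problem of [8] is undecidable for clock-free automata and purely existential sentences without singular intervals. For linear sentences without singular intervals, alternation-free verification is decidable [11].

### D. Consequences

Time-bounded language inclusion is decidable for timed automata with integer constants [16]. That result has the same critical horizon.

**Corollary 10.** *Fix $C$ and $N$. Whether a point-based timed automaton over $C$ accepts all finite timed words with strictly increasing timestamps in $[0,N)$ is decidable if and only if $N<\Omega(C)$. Two clocks suffice for undecidability.*

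*Proof.* If $N<\Omega(C)$, apply the time change and then [16].

If $N\ge\Omega(C)$, we follow Alur and Dill [1] and build an automaton that accepts the non-solutions of a shift system. It guesses one of four errors:

- a letter occurs at time $0$;
- the sequence of letters is not in $L$;
- for some equation, some $x\in w[A]$ has $x+c\notin w[B]$;
- for some equation, some $y\in w[B]$ has $y-c\notin w[A]$.

The first three need at most one clock. The last says that $x<y-c<x'$ for consecutive elements $x,x'$ of $w[A]\cup\{-\infty,\infty\}$. The automaton guesses $x$ and $x'$ and resets one clock at each. At $y$ it checks that $y-x>c$ if $x$ is finite, and that $y-x'<c$ if $x'<y$. ∎

Next, suppose that the constants are uncertain. Inputs use $k$ named constants, and $P\subseteq\mathbb R_{>0}^k$ is a fixed nonempty set of possible values.

**Corollary 11.** *Fix $P$, $N$ and either semantics. The problem of whether $\mathcal A\models^N\varphi$ for some value in $P$ is decidable if and only if the number of points of a chain in $(0,N)$ is bounded uniformly over $P$. In particular, it is undecidable if $N\ge\Omega(C)$ and $P$ consists of the rational points in a neighbourhood of the vector listing $C$.*

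*Proof.* If there is no uniform bound, Lemma 8 and the translations above reduce the tiling problem to this one.

Otherwise there is an $n$ such that $w_{2n}>w_n\ge N$ for every value in $P$. The integer $M$ of Lemma 6 is then bounded, so only finitely many tuples $(M,\hat c_1,\dots,\hat c_k)$ occur. By the proof of Lemma 7, the problem is a fixed finite disjunction of instances of Theorem 1.

For the last claim, any given chain in $(0,N)$ remains a chain in $(0,N)$ under a sufficiently small perturbation of the constants. ∎

## V. Point-based versus interval-based semantics

It remains to treat linear sentences whose quantifiers are all existential or all universal. Here the two semantics differ.

**Theorem 12.** *Let $N$ and the elements of $C$ be real algebraic numbers. Verification of alternation-free linear sentences is decidable, for every such $N$,*

1. *in the point-based semantics, and*
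2. *in the interval-based semantics, if the sentence has no singular intervals.*

Let $\psi$ be the quantifier-free part of the sentence, with $k$ variables. We must decide whether some $k$ executions that agree at time $0$ give $\psi$ a prescribed truth value at time $0$. The value is true for an existential sentence and false for a universal one. Call such a tuple a *witness*.

It suffices to compute a bound on the number of transitions needed in a witness. Once the paths through the automaton are fixed, the conditions on the transition times are first-order over $(\mathbb R,+,<)$ with algebraic parameters. They are therefore decidable [17].

In this section we treat $p_\pi$ and $\neg p_\pi$ as two atoms, and allow classical Boolean connectives. Both $F_I$ and $G_I$ are then definable from $U_I$.

**Slots.** Choose a rational $\delta>0$ smaller than every positive constant of the input and every positive length of an interval in $\psi$. The *slots* are the sets $[i\delta,(i+1)\delta)\cap[0,N)$.

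We shorten executions by a contraction argument of the kind used in [6]. Suppose the transitions of an execution during a stretch of a slot $S$ form a cycle. Suppose also that the stretch contains neither the first nor the last reset in $S$ of any clock. Deleting the cycle has the following effect.

> (∗) Every clock value tested after the stretch is either unchanged, or lies in $(0,\delta)$ both before and after the deletion.

Indeed, a value changes only if the most recent reset was deleted. The test then comes after the first reset in $S$ and no later than the last, and both of those are kept. No constraint distinguishes two values in $(0,\delta)$.

*Proof of Theorem 12(1).* The *positions* of a witness are time $0$ and the timestamps of its executions. Take a witness with the fewest positions.

Let $\Phi$ consist of the subformulas of $\psi$, together with $\alpha\,U\beta$ for each subformula $\alpha\,U_I\,\beta$. The *type* of a position records the truth values of $\Phi$ there, and the states of the executions just after it.

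For a position $t$ and a formula $\alpha\,U_I\,\beta$, let $f(t)$ be the first later position where $\alpha$ fails, or $\infty$ if there is none. Let $g(t)$ be the first later position where $\beta$ holds and whose distance from $t$ satisfies the lower bound of $I$. The formula holds at $t$ exactly when $g(t)$ exists, $g(t)-t\in I$, and $g(t)\le f(t)$.

Fix a slot $S$, and let $n$ be the number of positions in earlier slots. *Protect* the following positions, when they lie in $S$:

- time $0$ and the last timestamp of each execution;
- the first and last reset in $S$ of each clock in each execution;
- for each formula of $\Phi$, the last position in $S$ where it holds and the last where it fails;
- $f(t)$ and $g(t)$, for each until formula and each position $t$ in an earlier slot.

The number of protected positions is linear in $n+1$, and the number of types depends only on the input. So there is a computable $K$ with the following property. If $S$ has more than $K(n+1)$ positions, then it has positions $p<q$ of the same type with no protected position in $[p,q]$.

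In that case, delete all transitions in $(p,q]$. By equality of types and (∗), the results are executions, and they still agree at time $0$. We show by induction that each formula of $\Phi$ keeps its value at every remaining position. This is clear for atoms and Boolean connectives, and at positions after $q$.

The new value of $\alpha\,U\beta$ at $p$ is its old value at $q$, which equals its old value at $p$. At each earlier position, its value is determined by the values of $\alpha$, $\beta$ and $\alpha\,U\beta$ at the next position. So these values are unchanged too.

For $\alpha\,U_I\,\beta$ at a position $t\le p$, there are three cases.

- *The position $t$ is in an earlier slot.* Neither $f(t)$ nor $g(t)$ is deleted, so the value is unchanged.
- *We have $t\in S$, and $I$ has a positive left endpoint.* Then $g(t)$, if it exists, lies beyond $S$. If $f(t)$ is deleted, $\alpha$ still fails at a later protected position of $S$, so the formula is false both before and after. Otherwise $f(t)$ and $g(t)$ are unchanged.
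- *We have $t\in S$, and $I$ has left endpoint $0$.* If the right endpoint is also $0$, the formula is always false. Otherwise it is equivalent to $(\alpha\,U\beta)\wedge F_I\beta$. If $g(t)$ is deleted, $\beta$ still holds at a later protected position of $S$, so $F_I\beta$ is true both before and after. If $g(t)$ is not deleted, $F_I\beta$ is unchanged.

We have obtained a smaller witness, which is a contradiction. So $S$ has at most $K(n+1)$ positions. In total there are at most $(K+1)^{\lceil N/\delta\rceil}$ positions. ∎

*Proof of Theorem 12(2).* We first remove timed untils by the identities of [2]. Let $a$ be the left endpoint of $I$. Then $\alpha\,U_I\,\beta$ is equivalent to the conjunction of $F_I\beta$ with
$$\begin{cases}
\alpha\,U\beta&\text{if }a=0,\\
G_{(0,a]}\big(\alpha\wedge(\alpha\,U\beta)\big)&\text{if }a>0,\ a\notin I,\\
G_{(0,a)}\alpha\wedge G_{(0,a]}\big(\beta\vee(\alpha\wedge(\alpha\,U\beta))\big)&\text{if }a>0,\ a\in I.
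\end{cases}$$
These identities remain valid in bounded time, because $F_I\beta$ at $t$ implies $t+a<N$. So we may assume that $\psi$ uses only Boolean connectives, untimed $U$, and $F_I$ with $I$ of length greater than $\delta$.

Given a witness, partition $[0,N)$ into finitely many *cells*, each a point or an open interval, on which every subformula has a constant truth value. We require the point cells to include:

- the slot boundaries;
- the transition times and end times of the executions;
- the times at which a clock reaches a positive constant of the input.

Such a partition exists because, by induction, every truth set is a finite union of intervals. Choose a witness and a partition with the fewest cells. The *type* of an open cell records the truth values on it, and the state of each execution or the fact that it has ended.

In a slot $S$, protect the following cells:

- the first and last reset time in $S$ of each clock in each execution;
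- the times at which a clock reaches a positive constant of the input;
- for each subformula, the first and last cell in $S$ where it holds, and the first and last where it fails.

A clock reaches each positive constant at most once in $S$, since it stays below $\delta$ after a reset in $S$. So the number of protected cells has a computable bound. If $S$ has more than a computable number $K$ of cells, there are open cells $P<Q$ of the same type whose convex hull $R$ contains no protected cell. In that case, delete all transitions in $R$.

*The results are executions.* Constraints after $R$ hold by (∗). Consider a clock on $R$. If it was reset in $S$ before $R$, its new values on $R$ lie in $(0,\delta)$. Otherwise it was not reset in $R$ either, so its values on $R$ are unchanged and meet no constant. In both cases every comparison is constant on $R$. The invariants hold on $P$, and hence on all of $R$.

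*Each subformula keeps its values outside $R$, and takes its old value on $P$ throughout $R$.* We argue by induction. The claim is clear for atoms and Boolean connectives.

For $\alpha\,U\beta$, the values on $Q$ and after it are unchanged, because the future values of $\alpha$ and $\beta$ are unchanged. Both $\alpha$ and $\beta$ are now constant on the open interval $R$, so $\alpha\,U\beta$ is constant there too. Its value on $R$ is thus its old value on $Q$, which is its old value on $P$. At a time $t$ before $R$, its value is determined by $\alpha$ and $\beta$ on $(t,s]$ and by $\alpha\,U\beta$ at $s$, for any $s\in P$. These are unchanged.

For $F_I\beta$, let $Z$ be the truth set of $\beta$. Only $Z\cap S$ can change, and its convex hull does not, because its first and last cells are protected. An interval longer than $\delta$ meets a subset of $S$ exactly when it meets the convex hull of that subset. So $F_I\beta$ keeps its value at every time.

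It remains to check that $F_I\beta$ was constant on $R$. Each point of $Z$ makes $F_I\beta$ true on the part within $[0,N)$ of an interval longer than $\delta$. Hence the set of times in $S$ where $F_I\beta$ fails is convex. If it fails on $P$ and $Q$, it therefore fails throughout $R$. If it holds on $P$ and $Q$ but fails between them, then the first cell of $S$ where it fails lies in $R$. This is impossible, because that cell is protected.

The new tuple is thus a witness, and merging $R$ into one cell gives a valid partition for it. This contradicts minimality. So every slot has at most $K$ cells. An execution takes at most two transitions at one instant, which bounds the number of transitions. ∎

Theorems 4, 5 and 12 establish all entries of the table in Section I. Deka et al. [8] reduce point-based verification to interval-based verification. For algebraic $C$ and algebraic $N\ge\Omega(C)$, Theorems 5(a) and 12(1) rule out any computable reduction in the opposite direction that stays within alternation-free linear sentences.

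## VI. Related work

The closest work is [8], whose bounded-time theorem we use as a subroutine. It was preceded by the bounded-time results of Ouaknine, Rabinovich and Worrell [16] for metric logics and language inclusion, and of Ho, Zhou and Jones [11] for linear hyperproperties. These results concern integer or rational constants, for which every horizon is decidable.

Miller [15] showed that irrational constants make reachability in timed automata undecidable over unbounded time. Theorem 12 shows that reachability cannot give our lower bound for algebraic data, since it remains decidable at every algebraic horizon. Metric temporal logic over general sets of constants has been studied for its expressive power [12]. Parametric timed automata have an undecidable bounded-time emptiness problem (see [3]), but there the constants vary, whereas in Theorem 4 they are fixed. We know of no earlier exact threshold on the horizon for verification with fixed real constants.

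The arithmetic of Section III has a substantial history. The two-constant bound goes back to Fine and Wilf [9]. The subtractive recursion appears in percolation models defined by rotations [13], [14]. It also computes the connecting thickness of a discrete plane, a related but different quantity, in whose study the value $(a+b+c)/2$ and the Rauzy gasket arise [4], [5]. Our contribution is to identify $\Omega(C)$ as the boundary of decidability and to determine the fragments to which it applies.

Several ingredients of the proofs are borrowed. Copying configurations across an exact delay comes from [1], and locating errors with a universally quantified execution comes from [11]. Section V combines contraction within short slots [6] with the normal forms and limited variability of non-singular modalities [2].

## VII. Conclusions and future work

For a fixed finite set of real constants and a fixed horizon, verification of HCMTL\* is decidable exactly when a change of time makes the constants integers. This is possible exactly below the critical horizon. From that horizon on, one alternation or existential branching causes undecidability, as do singular intervals in the interval-based semantics.

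**Complexity.** When $\Omega(C)$ is finite, the integer horizon produced by Lemma 6 depends on the expansion of $C$ under the subtractive algorithm. It remains to determine how the cost of verification grows as $N$ approaches $\Omega(C)$, and to find the exact complexity of the two problems in Theorem 12.
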